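\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,upgreek}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ours}{\textsc{Ripple}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\Adv}{\mathsf{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Os}{O^{*}}
\newcommand{\one}{\mathbf{1}}

\title{A Universal Curriculum for Single-Task RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A curriculum can make a hard reinforcement learning (RL) problem tractable without exploration bonuses. However, designing a curriculum seems to require either knowledge of the environment or feedback from the learner. In this work, we show that neither is needed: one curriculum works in every tabular MDP of a given size. Each action is listed several times, under labels that the environment ignores, and each label in turn receives one period of a sinusoidal reward. This added reward is fixed in advance and does not depend on the state or on the underlying action. Trained on the resulting tasks, ordinary stochastic softmax policy gradient (PG) goes from the uniform policy to an $\eps$-optimal one, for any initial state distribution, with or without entropy regularization. For a fixed number of actions, the sample complexity is polynomial in the number of states, the horizon and $1/\eps$. In the unregularized case, a binary encoding makes it polynomial in the number of actions too. Training on the average of the same tasks can take exponentially many samples. The gain comes from the discretization error of PG, which turns the sine wave into a $1/\sqrt{\text{count}}$ exploration bonus.
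\end{abstract}

\section{Introduction}

Policy gradient (PG) methods improve a policy using the rewards that it already collects. When rewards are sparse, there may be nothing to learn from. Softmax PG can need exponential time even with exact gradients and a uniform initial state distribution \citep{li2021}. The usual theoretical remedy is to record where the agent has been and to reward it for going elsewhere \citep{strehl2008,azar2017,agarwal2020}.

\citet{li2023} proposed another remedy. They embed the task of interest in a family of tasks with shared dynamics, and show that stochastic PG can follow a slowly changing sequence of rewards to the target without a bonus. Their theorem takes the curriculum as an input. It also needs a near-optimal policy for the first task and an initial distribution that already covers every state. In their navigation experiments, the curriculum is a hand-made path of goals leading to the target. It is therefore unclear whether a curriculum removes the exploration problem or passes it to the designer. This leads us to ask:
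\begin{center}
\em Is there a curriculum, written down with no knowledge of the environment,\\ that makes ordinary policy gradient efficient in every MDP?
\end{center}
In this setting nobody appears able to keep track of what has been explored. The designer never observes the learner, and the learner has no counts, critic or replay buffer. Its only memory is its current table of logits.

We show that such a curriculum exists, provided that the multi-task reformulation may list each action several times. We call the copies \emph{labels}. Our curriculum, \ours{}, goes through the labels cyclically. It first penalizes the current label and then rewards it by the same amount, following a sine wave. Gradient flow would retrace its path and gain nothing from this. A learner with a positive step size does not quite retrace its path, and it loses a little reward in each period. The loss is larger at frequently visited states, where the logits react faster. Rarely visited states thus become relatively more valuable, and PG moves toward them.

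We make three contributions. First, we compute this effect and show that one pass over the labels acts as a PG step with a $1/\sqrt{\text{count}}$ bonus (Theorem~\ref{thm:sweep}). Second, we prove that the last iterate is $\eps$-optimal in every MDP, with no coverage or initialization assumption, after polynomially many samples for any fixed number of actions (Theorem~\ref{thm:main}). Third, we show that the same learner can need exponentially many samples when the tasks are averaged (Proposition~\ref{prop:lower}).

\section{Related Work}

\paragraph{Convergence of policy gradient methods.}
Global rates for softmax PG and its regularized variants depend on how well the initial distribution covers the state space \citep{agarwal2021,mei2020,ding2021}. \citet{labbi2026} obtain polynomial last-iterate bounds by changing the parameterization and the regularizer. They assume a full-support initial distribution, and their bound for softmax with entropy is exponential. We keep the softmax update and allow a single start state.

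\paragraph{Exploration bonuses.}
Bonuses of order $1/\sqrt{\text{count}}$ are classical \citep{strehl2008,azar2017}, and \citet{agarwal2020} combine bonuses with PG through a policy cover. \citet{hazan2019} explore by maximizing a concave function of the visitation distribution, and \citet{jin2020} use its square root in a regularizer. We use these ideas in the analysis, together with the optimism argument of \citet{brafman2002}. The usefulness of such a bonus is not our contribution. Our point is that a fixed reward schedule produces it. For value-based methods, a constant reward shift already acts as optimistic initialization \citep{sun2022}, but a constant shift leaves the policy gradient unchanged.

\paragraph{Curriculum learning in reinforcement learning.}
The closest work is \citet{li2023}, which we review in Section~\ref{sec:prior}. \citet{xu2024} show that a diverse task set makes $\epsilon$-greedy exploration efficient. Their learner keeps a dataset and a policy for every task, and explores with a mixture of these policies. \citet{raj2026a,raj2026b} prove gains from adaptive and compositional curricula for reasoning tasks. In reward poisoning, \citet{zhang2020} steer Q-learning quickly with a teacher who knows the MDP and observes the learner. To our knowledge, no earlier result makes softmax PG efficient in all MDPs through rewards fixed in advance.

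\paragraph{Implicit effects of training dynamics.}
\citet{barrett2021} showed that a finite step size acts as an implicit regularizer. Our bonus is an effect of this kind, accumulated along a long closed loop of tasks. \citet{adamczyk2026} treat the learner's lag behind a moving task as a cost to minimize, whereas we rely on lag. Using training progress as a measure of novelty is the idea behind random network distillation \citep{burda2019}, which trains a separate predictor for this purpose. In spirit, our result resembles the universality theorem of \citet{abbe2020} for gradient descent.

\section{Preliminaries}

The task of interest is an MDP $\mathcal M=(\mathcal S,\mathcal A,P,r,\gamma,\rho)$ with $S$ states, $A\ge2$ actions, rewards in $[0,1]$, discount $\gamma\in(0,1)$ and initial distribution $\rho$. We write $H=1/(1-\gamma)$. The discounted visitation distribution of a policy $\pi$ started from $\mu$ is
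\[
d^\pi_\mu(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(s_t=s,\,a_t=a\mid s_0\sim\mu),
\]
and $d^\pi_\mu(s)$ is its state marginal. For any reward function $f$, let $V^\pi_f$, $Q^\pi_f$ and $\Adv^\pi_f=Q^\pi_f-V^\pi_f$ be the value, action value and advantage. Thus $V^\pi_f(\mu)=H\langle d^\pi_\mu,f\rangle$.

Fix an entropy coefficient $\alpha\in[0,1/\log A]$. The goal is to maximize $V^\pi(\rho):=V^\pi_{r-\alpha\log\pi}(\rho)$. We write $\pi^\star$ for an optimal policy and $V^\star\le2H$ for its value. For the softmax policy $\pi_\vt(a|s)\propto e^{\vt(s,a)}$ and a fixed $f$, the policy gradient theorem gives \citep{agarwal2021}
\begin{equation}\label{eq:pg}
\frac{\partial\langle d_\mu^{\pi_\vt},f\rangle}{\partial\vt(s,a)}=d_\mu^{\pi_\vt}(s,a)\,\Adv_f^{\pi_\vt}(s,a).
\end{equation}
The same formula holds for $f=r-\alpha\log\pi_\vt$, because $\sum_a\pi_\vt(a|s)\nabla\log\pi_\vt(a|s)=0$. The upright symbol $\uppi$ denotes the number $3.14\ldots$

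\subsection{Assumptions}
We assume nothing about $P$ or $\rho$. Two definitions specify the reformulation and the learner.

\begin{definition}[Labeled MDP]
The MDP $\mathcal M$ with $m$ labels has actions $(a,i)\in\mathcal A\times\{0,\dots,m-1\}$ and transitions $P(\cdot|s,a,i)=P(\cdot|s,a)$. A softmax policy $\pi_\theta(a,i|s)\propto e^{\theta(s,a,i)}$ acts in $\mathcal M$ through its marginal $\bar\pi_\theta(a|s)=\sum_i\pi_\theta(a,i|s)$.
\end{definition}

Adding labels requires no knowledge of the environment, since the agent just drops the label before acting.

\begin{definition}[Stochastic PG]\label{def:spg}
Given a reward $r'$ on the labeled MDP and an entropy coefficient $\alpha'$, run $\pi_\theta$ from $\rho$, stopping after each step with probability $1-\gamma$. If the trajectory has $J$ steps, its REINFORCE estimate \citep{williams1992} is
\[
\sum_{t<J}\nabla\log\pi_\theta(a_t,i_t|s_t)\sum_{t\le t'<J}\big(r'-\alpha'\log\pi_\theta\big)(s_{t'},a_{t'},i_{t'}).
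\]
One update adds to $\theta$ the average of $B$ independent estimates, multiplied by a step size $\eta$.
\end{definition}

\subsection{Prior Analysis of PG with a Curriculum}\label{sec:prior}
\citet{li2023} consider rewards $r_\omega$ that are Lipschitz in a context $\omega$, and a given curriculum $\omega_0,\dots,\omega_K$ with spacing $O(S^{-2})$. Their algorithm, \textsc{Rollin}, solves the tasks in turn. It warm-starts each task from the previous policy and also uses that policy to generate start states. With a near-optimal initialization and a uniform $\rho$, it takes about $KS$ updates with batches of size about $S^3$, treating all other parameters as constants. The admissible spacing contains a factor $\exp(-4H/\alpha)$, so the guarantee is not polynomial in the horizon and does not cover $\alpha=0$. The gain over learning from scratch is measured against the upper bound of \citet{ding2021}.

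\section{Theoretical Analysis}
We first describe the curriculum, then state its guarantees, and then outline the proofs. The appendix contains the complete arguments.

\subsection{\ours{}}
The context is a single number $\omega\ge0$. Task $\omega$ is the labeled MDP with reward
\begin{equation}\label{eq:reward}
r_\omega(s,a,i)=\nu\,r(s,a)-\sin(2\uppi\omega)\,\one\{i\equiv\lfloor\omega\rfloor \bmod m\}
\end{equation}
and entropy coefficient $\nu\alpha$, where $\nu\in(0,1]$ is a fixed scale. The reward is $2\uppi$-Lipschitz in $\omega$, and integer contexts give the target task up to scale. The designer does not need to know $r$, because the second term is simply added to the scaled reward that the environment returns.

\begin{algorithm}[ht]
\caption{Provably Efficient Learning via \ours{}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} integers $m,n,K,B$, scale $\nu$, step size $\eta$.
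\State Initialize $\theta_0=0$.
\For{$k=0,\dots,K-1$}
\State Set $\omega_k=k/n$.
\State Obtain $\theta_{k+1}$ from $\theta_k$ by one stochastic PG update on task $\omega_k$.
\EndFor
\State \textbf{Output:} $\bar\pi_{\theta_K}$.
\end{algorithmic}
\end{algorithm}

A \emph{period} is a block of $n$ updates during which $\lfloor\omega_k\rfloor$ is constant. The label $\lfloor\omega_k\rfloor\bmod m$ is then \emph{active}, and the others are \emph{passive}. A \emph{sweep} is a block of $m$ periods, one for each label.

\subsection{Main Results}
The first result describes what a sweep does. Its parameters are listed in Appendix~\ref{app:notation}. Among them, $R,T,\lambda,\kappa$ do not depend on $n$, and $\tau$ is proportional to $1/n$.

\begin{theorem}[A Sweep Is a PG Step with a Count-Based Bonus]\label{thm:sweep}
Suppose a sweep starts from $\theta(s,a,i)=\vt(s,a)$ with $\|\vt\|_\infty\le R$, and sampling error changes each update by at most $n^{-5}$ in every coordinate. Let $d=d_\rho^{\pi_\vt}$. Then the sweep ends at logits $\theta^+$ that satisfy
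\[
\big|\theta^+(s,a,i)-\vt(s,a)-\tau\,d(s,a)\Adv^{\pi_\vt}_f(s,a)\big|\le\frac{T^{C}}{n^2},
\qquad
f=r-\alpha\log\pi_\vt+\frac{\lambda}{\kappa+\sqrt{\kappa^2+d}},
\]
where $C$ is an absolute constant.
\end{theorem}

By \eqref{eq:pg}, this is a PG step in $\mathcal M$ with a bonus of about $\lambda/\sqrt{d(s,a)}$, capped at $\lambda/(2\kappa)$. The bonus adapts to the current policy although the curriculum does not. Iterating the theorem gives the total complexity.

\begin{theorem}[Main Result: Total Complexity of \ours{}]\label{thm:main}
For all $S,A,\gamma$ and $\eps,\delta\in(0,1]$ there are parameters $m,n,K,B,\nu,\eta$, depending only on these five numbers, with
\[
m,\;n,\;K,\;\delta B\;\le\;(SAH/\eps)^{O(\log A)},
\]
such that the following holds. For every transition kernel $P$, reward $r$, initial distribution $\rho$ and $\alpha\in[0,1/\log A]$, the output of Algorithm~\ref{alg} satisfies
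\[
V^{\bar\pi_{\theta_K}}(\rho)\ge V^\star(\rho)-\eps
\]
with probability at least $1-\delta$.
\end{theorem}

The algorithm uses $KB$ trajectories of expected length $H$. Its step size contains a factor $m$, which compensates for splitting each gradient coordinate among $m$ copies. On the success event, no logit moves by more than $T^C/n\ll1$ in one update. The factor $\log A$ in the exponent can be removed by letting the agent choose its action one bit at a time.

\begin{corollary}[Polynomial Dependence on All Parameters]\label{cor:binary}
Let $\alpha=0$ and $\gamma\ge1/2$. Applied to the binary encoding of $\mathcal M$, Algorithm~\ref{alg} returns an $\eps$-optimal policy for $\mathcal M$ with probability at least $1-\delta$, using $\mathrm{poly}(S,A,H,1/\eps,1/\delta)$ labels and trajectories.
\end{corollary}

Finally, the gain does not come from the labels alone, or from joint training on the tasks.

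\begin{proposition}[Complexity without the Curriculum]\label{prop:lower}
Let $\alpha=0$ and $S\ge6$. There is an MDP with $A=2$ and $H=S$ on which the following holds for all $m,\eta,B$. Run stochastic PG from $\theta=0$ on any multiple of $r$, or on the average $\frac1K\sum_{k<K}r_{\omega_k}$ of the rewards of \ours{}. If it uses at most $2^{S-3}$ trajectories, then with probability at least $1/2$ no iterate is $1$-optimal.
\end{proposition}

\subsection{Proof Sketch}
\paragraph{Sketch proof of Theorem~\ref{thm:sweep}.}
One label carries a share of about $1/m$ of the policy, so its logits can move far while the behavior in $\mathcal M$ stays almost fixed. Consider a pair $(s,a)$ with visitation probability $y$, and let $1/w_t$ be the relative weight of the active label there. With $u_t=h\sin(2\uppi t/n)$ and $h=\eta H/m$, the update is approximately
\[
w_{t+1}=w_t\,e^{yu_t/w_t}=w_t+yu_t+\frac{y^2u_t^2}{2w_t}+\cdots.
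\]
The first-order terms cancel over a period, and they give $w_t\approx1+Ty\sin^2(\uppi t/n)$ with $T=nh/\uppi$. The second-order terms do not cancel. They show that the net reward collected at this pair, weighted by the step size, is
\[
-\sum_{t<n}\frac{u_t}{w_t}\approx-\frac{nh^2y}{2}\int_0^1\frac{\sin^2(2\uppi\omega)\,d\omega}{1+Ty\sin^2(\uppi\omega)}=\frac{2\uppi h}{1+\sqrt{1+Ty}}-\uppi h .
\]
PG credits this amount to earlier decisions as it would any other reward. After a full sweep, the constant $-\uppi h$ has been paid everywhere and has no effect. The remaining term is the bonus.

\paragraph{Sketch proof of Theorem~\ref{thm:main}.}
The sweeps perform inexact gradient ascent on $V^{\pi_\vt}(\rho)/H+2\lambda\sum_{s,a}\sqrt{d(s,a)}$. The run is long, so a Gr\"onwall comparison with exact ascent would lose an exponential factor. We use two invariants instead. First, a sweep does not expand the differences between labels in the coordinates $e^{-\theta}$, so their errors only add up. Second, the bonus raises the logit of every sufficiently unlikely action, however rarely its state is visited. This keeps all logits bounded. At an iterate with a small gradient, the advantages are then small at frequently visited states, while the bonus makes the values of all other states optimistic. Such an iterate is near-optimal. The objective is almost monotone, so the last iterate is near-optimal too.

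\section{Discussion and Future Work}
We showed that a curriculum can take over the whole job of exploration in tabular MDPs without containing any information about the environment. The tasks in \ours{} do not progress from easy to hard. They all have the same optimal behavior in $\mathcal M$, and the gain comes from how the learner responds as the task changes.

The result establishes polynomial complexity, and we do not claim that the algorithm is practical. The exponents are large and unoptimized, and the dependence on $S$ is much worse than that of \citet{li2023} under their assumptions. Our proof needs polynomially many labels and large batches. We do not know whether a universal curriculum exists with no labels, or with one trajectory per update. It would also be interesting to learn which bonuses other waveforms produce, and whether the effect survives function approximation.

\appendix

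\section{Analysis of the Curriculum}

\subsection{Summary of Notation and Parameters}\label{app:notation}

\paragraph{Parameters.} Let $N=SA$ and define, in this order,
\begin{gather*}
\lambda=\frac{\eps}{8H\sqrt N},\qquad p=\Big(\frac{\lambda}{3H}\Big)^2,\qquad R=1+(1+\log A)\log\frac ep,\qquad \zeta=\frac{\eps\,p\,e^{-R}}{4AH},\\
\Lambda=\frac3{\zeta^2},\qquad \xi=\frac{\eps}{2400H^5N^2\Lambda},\qquad \kappa=\frac{\xi}{2N},\qquad T=\kappa^{-2}.
\end{gather*}
Then $T\le(SAH/\eps)^{O(\log A)}$, and $T$ exceeds each of $N$, $H$, $1/\lambda$, $\Lambda$, $1/\xi$ and $e^{2R+4}$. For a large absolute constant $C_0$, set
\begin{gather*}
n=\lceil T^{C_0}\rceil,\qquad m=n^2,\qquad h=\frac{\uppi T}{n},\qquad \eta=\frac{mh}{H},\\
\tau=\frac{2\uppi\kappa h}{\lambda},\qquad \nu=\frac{\tau}{mnh},\qquad L=\lceil\Lambda/\tau\rceil,\qquad K=Lmn.
\end{gather*}
The run consists of $L$ sweeps. The batch size is chosen in Appendix~\ref{app:total}.

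We write $\Os(v)$ for a quantity of absolute value at most $T^Cv$, where $C$ is an absolute constant that does not depend on $C_0$. For vectors and matrices we use the $\ell_\infty$ norm and its operator norm. The proofs use finitely many conditions of the form $\Os(1/n)\le1$, and we choose $C_0$ so that all of them hold. In particular,
\[
h,\tau=\Os(1/n),\qquad 1/n\le\tau\le\xi,\qquad 2Th\le1,\qquad \nu\le1,\qquad L=\Os(n),\qquad \Lambda\le L\tau\le2\Lambda.
\]
For $y\ge0$, define
\[
\beta(y)=\frac1{\kappa+\sqrt{\kappa^2+y}},\qquad b(y)=\tau\lambda\beta(y)-\uppi h .
\]
The function $\beta$ is decreasing, $\beta$ and $\beta'$ are $\Os(1)$, and $b$ and $b'$ are $\Os(1/n)$.

\paragraph{Notation.}
Logits at states that cannot be reached from $\rho$ affect nothing, so we delete these states. Then $S$ is an upper bound on the number of states, and every softmax policy visits each remaining state with positive probability. We write $x=(s,a)$. For labeled logits $\theta$, define
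\begin{gather*}
\vt(x)=\log\Big(\frac1m\sum_ie^{\theta(x,i)}\Big),\qquad W(s)=\sum_ae^{\vt(s,a)},\qquad d=d_\rho^{\pi_\vt},\\
\phi(x,i)=\frac{e^{\theta(x,i)}}{W(s)},\qquad y(x,i)=d(s)\,\phi(x,i),\qquad \tilde r=r-\alpha\log\phi .
\end{gather*}
We call $\vt$ the \emph{marginal logits}, since $\bar\pi_\theta=\pi_\vt$. Also $\phi=m\pi_\theta$ and $y=m\,d^{\pi_\theta}_\rho$.

For a function $g$ on states, let $v=(I-\gamma P^{\pi_\vt})^{-1}g$, where $P^{\pi_\vt}$ is the state transition matrix, and put $(\cL g)(s,a)=\gamma\sum_{s'}P(s'|s,a)v(s')-v(s)$. Transitions ignore labels, so every labeled reward $f$ has advantage
\begin{equation}\label{eq:adv}
\Adv_f(x,i)=f(x,i)+(\cL\bar f)(x),\qquad \bar f(s)=\frac1m\sum_{a,i}\phi(s,a,i)f(s,a,i).
\end{equation}
Constant rewards have zero advantage.

The matrix $(I-\gamma P^{\pi_\vt})^{-1}$ has norm at most $H$, and by the resolvent identity it is $2H^2$-Lipschitz in $\vt$. Hence $d$ and $\cL$ are $\Os(1)$ and are $\Os(1)$-Lipschitz in $\vt$. The map $\theta\mapsto\vt$ is $1$-Lipschitz. It follows that, on any box where $e^{\|\theta\|_\infty}=\Os(1)$, the quantities $W$, $1/W$, $\phi$, $y$, $\tilde r$ and $\Adv_{\tilde r}$ are $\Os(1)$ and are $\Os(1)$-Lipschitz in $\theta$. These bounds do not depend on $m$.

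\paragraph{The update.}
Consider step $t\in\{0,\dots,n-1\}$ of a period with active label $j$. Let $u_t=h\sin(2\uppi t/n)$, and let a subscript $t$ denote evaluation at the current logits. By \eqref{eq:pg}, \eqref{eq:reward} and \eqref{eq:adv},
\begin{equation}\label{eq:update}
\theta_{t+1}(x,i)-\theta_t(x,i)=y_t(x,i)\Big[-u_t\one\{i=j\}-\frac{u_t}{m}(\cL_t\Phi_t)(x)+\frac{\tau}{mn}\Adv_{\tilde r,t}(x,i)\Big]+z_t(x,i).
\end{equation}
Here $\Phi_t(s)=\sum_a\phi_t(s,a,j)$, and $z_t$ is $\eta$ times the error of the gradient estimate. We used that $\log\phi$ and $\log\pi_\theta$ differ by a constant. In Appendices~\ref{app:period} and~\ref{app:sweep} we assume that every update satisfies
\begin{equation}\label{eq:noise}
\|z_t\|_\infty\le n^{-5}=1/(nm^2).
\end{equation}

\subsection{The Effect of One Period}\label{app:period}

\begin{lemma}[One Period]\label{lem:period}
Suppose a period with active label $j$ starts from $\theta$ with $\|\theta\|_\infty\le R+2$ and ends at $\theta'$. Let $g_j(s)=\sum_a\phi(s,a,j)\,b(y(s,a,j))$. With all quantities on the right evaluated at $\theta$,
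\begin{align}
\theta'(x,j)-\theta(x,j)&=y(x,j)\,b(y(x,j))+\Os(n^{-2}),\label{eq:active}\\
\theta'(x,i)-\theta(x,i)&=\frac{y(x,i)}m\Big[(\cL g_j)(x)+\tau\Adv_{\tilde r}(x,i)\Big]+\Os(n^{-2}/m)\qquad(i\ne j).\label{eq:passive}
\end{align}
\end{lemma}

\begin{proof}
We have $y\le\phi\le e^{2R+4}\le T$. Let $w_t(x)$ be the sequence of Lemma~\ref{lem:scalar} with parameter $y(x,j)$, so that $1\le w_t(x)\le\Os(1)$. We compare it with $\hat w_t(x)=e^{\theta(x,j)-\theta_t(x,j)}$. Call time $t$ \emph{good} if $\|\hat w_t-w_t\|_\infty\le1/2$ and every passive logit is within $1$ of its starting value. Time $0$ is good. Suppose that times $0,\dots,t$ are good, where $t<n$.

At these times $e^{\|\theta_k\|_\infty}=\Os(1)$. By \eqref{eq:update} and \eqref{eq:noise}, a passive logit moves by $\Os(1/(nm))$ per step, and so by $\Os(1/m)$ up to time $t+1$. The active label has weight $1/m$ in the averages that define $\vt$ and $\bar f$. Therefore, at each time $k\le t$, the quantities $\vt$, $W$, $d$, $\cL$ and the passive coordinates of $y$ and $\Adv_{\tilde r}$ are within $\Os(1/m)$ of their starting values. In particular,
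\begin{equation}\label{eq:frozen}
\phi_k(x,j)=\frac{\phi(x,j)}{\hat w_k(x)}+\Os(1/m),\qquad y_k(x,j)=\frac{y(x,j)}{\hat w_k(x)}+\Os(1/m).
\end{equation}
Substituting into \eqref{eq:update} with $i=j$ gives
\[
\hat w_{k+1}(x)=\psi_k(\hat w_k(x))+\Os\Big(\frac1{nm}\Big),\qquad \psi_k(w):=w\,e^{y(x,j)u_k/w},
\]
whereas $w_{k+1}(x)=\psi_k(w_k(x))$. We have $\psi_k'(w)=e^c(1-c)$ with $c=y(x,j)u_k/w$. For $w\ge1/2$ we have $|c|\le2Th\le1$, so $0\le\psi_k'(w)\le1$. The errors therefore only add up, and $\|\hat w_{t+1}-w_{t+1}\|_\infty=\Os(1/m)$. None of these bounds depends on $t$. Hence time $t+1$ is good, and by induction the bounds hold throughout the period.

Since $m=n^2$, the active logit changes by $-\log\hat w_n(x)=-\log w_n(x)+\Os(n^{-2})$. Lemma~\ref{lem:scalar} now gives \eqref{eq:active}.

For $i\ne j$, sum \eqref{eq:update} over $t$. Replace $y_t(x,i)$, $\cL_t$ and $\Adv_{\tilde r,t}(x,i)$ by their starting values. Using \eqref{eq:frozen}, replace $\Phi_t(s)$ by $\sum_a\phi(s,a,j)/w_t(s,a)$. Because $\sum_t|u_t|\le\uppi T$, these replacements and the sampling errors cost $\Os(m^{-2})$ in total. Finally, $-\sum_tu_t/w_t(s,a)=b(y(s,a,j))+\Os(n^{-2})$ by Lemma~\ref{lem:scalar}. This gives \eqref{eq:passive}.
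\end{proof}

\subsection{The Effect of One Sweep}\label{app:sweep}

We measure the imbalance between labels by
\[
\Delta(\theta)=\max_{x,i,i'}\big|e^{-\theta(x,i)}-e^{-\theta(x,i')}\big|.
\]

\begin{theorem}[Theorem~\ref{thm:sweep} for Unequal Labels]\label{thm:sweep-general}
If a sweep starts from $\theta$ with $\|\theta\|_\infty\le R+1$ and ends at $\theta^+$, then
\begin{align}
\theta^+(x,i)&=\theta(x,i)+\tau\,y(x,i)\,\Adv_{\tilde r+\lambda\beta(y)}(x,i)+\Os(n^{-2}),\label{eq:sweep}\\
\Delta(\theta^+)&\le\Delta(\theta)+\Os(n^{-2}).\label{eq:spread}
\end{align}
\end{theorem}

\begin{proof}
Recall that $b$ and $\tau$ are $\Os(1/n)$. By Lemma~\ref{lem:period}, a logit moves by $\Os(1/n)$ in its one active period and by $\Os(1/(nm))$ in each of its $m-1$ passive periods. By induction, every period of the sweep starts within $\Os(1/n)$ of $\theta$, so the lemma applies to all of them.

Since $b'$ is also $\Os(1/n)$, we may evaluate the right sides of \eqref{eq:active} and \eqref{eq:passive} at the start of the sweep without changing the order of their error terms. We sum over the periods and add the missing term $j=i$ of \eqref{eq:passive}, which is $\Os(1/(nm))$. This gives
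\[
\theta^+(x,i)-\theta(x,i)=y(x,i)\Big[b(y(x,i))+\Big(\cL\,\frac1m\sum_jg_j\Big)(x)+\tau\Adv_{\tilde r}(x,i)\Big]+\Os(n^{-2}).
\]
By \eqref{eq:adv}, the first two terms in the bracket add up to $\Adv_{b(y)}(x,i)$. This equals $\tau\lambda\Adv_{\beta(y)}(x,i)$, because constants have zero advantage. We obtain \eqref{eq:sweep}.

For \eqref{eq:spread}, fix $x=(s,a)$ and put $v_i=e^{-\theta(x,i)}$ and $c=d(s)/W(s)$. Then $y(x,i)=c/v_i$ and $\tilde r(x,i)=r(x)+\alpha\log W(s)+\alpha\log v_i$. Exponentiating \eqref{eq:sweep} and using \eqref{eq:adv},
\[
e^{-\theta^+(x,i)}=v_i-\tau c\big[\alpha\log v_i+\lambda\beta(c/v_i)\big]+c'+\Os(n^{-2}),
\]
where $c'$ does not depend on $i$. On $[e^{-R-1},e^{R+1}]$, the bracket is a nondecreasing function of $v_i$ with derivative $\Os(1)$. Since $\tau c=\Os(1/n)$, the map $v\mapsto v-\tau c[\alpha\log v+\lambda\beta(c/v)]$ has derivative in $[0,1]$ there. It does not increase distances, which proves \eqref{eq:spread}.
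\end{proof}

If $\theta(x,i)=\vt(x)$ for all $i$, then $\phi=\pi_\vt$ and $y=d$. In this case the coefficient of $\tau$ in \eqref{eq:sweep} is
\begin{equation}\label{eq:Gkappa}
G_\kappa(\vt)(x):=d(x)\,\Adv^{\pi_\vt}_{r-\alpha\log\pi_\vt+\lambda\beta(d)}(x),
\end{equation}
which proves Theorem~\ref{thm:sweep}.

\subsection{Total Complexity of \ours{}}\label{app:total}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $B=\lceil K\eta^2\sigma^2n^{10}/\delta\rceil$, with $\sigma^2$ from Lemma~\ref{lem:variance}. By Chebyshev's inequality, conditionally on the past, each update violates \eqref{eq:noise} with probability at most $\delta/K$. We work on the event, of probability at least $1-\delta$, that no update does. Each of $m$, $n$, $K$ and $\delta B$ is at most $T^{O(1)}$, as claimed.

Let $\theta^{(\ell)}$ be the logits after $\ell$ sweeps, and let $\vt_\ell$ be their marginal logits. We show by induction on $\ell\le L$ that $\|\theta^{(k)}\|_\infty\le R+1$ for all $k\le\ell$, and that $\vt_0,\dots,\vt_\ell$ is an inexact ascent sequence in the sense of Definition~\ref{def:inexact}. Both statements hold for $\ell=0$. Suppose they hold for some $\ell<L$.

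Theorem~\ref{thm:sweep-general} applies to the first $\ell+1$ sweeps. For every $k\le\ell+1$, it gives $\|\theta^{(k)}\|_\infty\le R+2$ and $\Delta(\theta^{(k)})\le L\cdot\Os(n^{-2})=\Os(1/n)$. A marginal logit lies between the smallest and the largest of its labeled logits, so
\begin{equation}\label{eq:balanced}
\theta^{(k)}(x,i)=\vt_k(x)+\Os(1/n)\qquad(k\le\ell+1).
\end{equation}
The coefficient of $\tau$ in \eqref{eq:sweep} is $\Os(1)$-Lipschitz in $\theta$. Hence, for $k\le\ell$ and every label $i$,
\[
\theta^{(k+1)}(x,i)-\theta^{(k)}(x,i)=\tau G_\kappa(\vt_k)(x)+\Os(n^{-2}).
\]
The increment of the marginal logit lies between the smallest and the largest of these increments, so it has the same form. By Lemma~\ref{lem:objective}(d) and $\tau\ge1/n$,
\[
\vt_{k+1}=\vt_k+\tau\big(G(\vt_k)+\chi_k\big),\qquad\|\chi_k\|_\infty\le\xi/2+\Os(1/n)\le\xi .
\]
Thus $\vt_0,\dots,\vt_{\ell+1}$ is an inexact ascent sequence. Lemma~\ref{lem:box} gives $\|\vt_{\ell+1}\|_\infty\le R$, and then \eqref{eq:balanced} gives $\|\theta^{(\ell+1)}\|_\infty\le R+1$. This completes the induction.

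The output of the algorithm is $\pi_{\vt_L}$, which is $\eps$-optimal by Lemma~\ref{lem:converge}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
Let $k=\lceil\log_2A\rceil$ and fix a map from $\{0,1\}^k$ onto $\mathcal A$. A state of the binary encoding is a state of $\mathcal M$ together with a string of fewer than $k$ bits. Each of the two actions appends a bit. On the $k$-th bit, the encoded action is executed in $\mathcal M$, its reward is paid, and the string is cleared. The discount is $\gamma^{1/k}$.

This MDP has at most $2SA$ states, and its effective horizon is $1/(1-\gamma^{1/k})\le kH$. Each of its stationary policies induces a stationary policy of $\mathcal M$, and every stationary policy of $\mathcal M$ arises in this way. The value in the encoding is the value in $\mathcal M$ multiplied by $\gamma^{(k-1)/k}\ge1/2$. Apply Theorem~\ref{thm:main} with two actions and accuracy $\eps/2$.
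\end{proof}

\subsection{Complexity without the Curriculum}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use the standard combination lock. The states are $1,\dots,S-1$ and a trap, and the agent starts at state $1$. From a state $k\le S-2$, one action leads to $k+1$ and the other to the trap. The trap and state $S-1$ are absorbing. The reward is $1$ at state $S-1$ and $0$ elsewhere, and $\gamma=1-1/S$. Then $V^\star(\rho)=S\gamma^{S-2}\ge S/e$. The uniform policy earns a fraction $2^{-(S-2)}$ of this value, so its gap is at least $S/(2e)>1$.

The sine sums to zero over each period, so the average reward of \ours{} is $\nu r$. For any multiple of $r$, the gradient estimate is zero unless a trajectory reaches state $S-1$. Until that happens the policy stays uniform, and each trajectory reaches that state with probability at most $2^{-(S-2)}$. A union bound over $2^{S-3}$ trajectories finishes the proof.
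\end{proof}

\section{Key Lemmas}

\subsection{The Response of One Logit to a Sine Wave}

\begin{lemma}\label{lem:scalar}
Let $y\in[0,T]$ and $u_t=h\sin(2\uppi t/n)$. Define $w_0=1$ and $w_{t+1}=w_te^{yu_t/w_t}$, and let $I=-\sum_{t<n}u_t/w_t$. Then $1\le w_t\le\Os(1)$ for all $t\le n$, and
\[
-\log w_n=yI,\qquad I=b(y)+\Os(n^{-2}).
\]
\end{lemma}

\begin{proof}
The identity $-\log w_n=yI$ follows by taking logarithms in the recursion. If $y=0$, then $w_t=1$ and $I=0=b(0)$. Assume $y>0$ and write $w_t=1+yv_t$. The partial sums of $u$ are
\[
U_t:=\sum_{k<t}u_k=h\,\frac{\sin(\uppi t/n)\sin(\uppi(t-1)/n)}{\sin(\uppi/n)} .
\]
For $0\le t\le n$ they satisfy $U_t\ge0$ and $U_t=T\sin^2(\uppi t/n)+\Os(1/n)$, and $U_n=0$.

The inequality $e^c\ge1+c$ gives $v_{t+1}\ge v_t+u_t$. Hence $v_t\ge U_t\ge0$ and $w_t\ge1$. It follows that $|yu_t/w_t|\le1$, and Taylor's theorem gives
\[
v_{t+1}=v_t+u_t+\frac{yu_t^2}{2w_t}+O(y^2h^3).
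\]
Summing once shows that $v_t=U_t+\Os(1/n)$. So $w_t=1+Ty\sin^2(\uppi t/n)+\Os(1/n)$, which is $\Os(1)$. Summing again with this estimate,
\[
v_n=\frac{yh^2}{2}\sum_{t<n}\frac{\sin^2(2\uppi t/n)}{1+Ty\sin^2(\uppi t/n)}+\Os(n^{-2})
=\frac{ynh^2}{2}\int_0^1\frac{\sin^2(2\uppi\omega)\,d\omega}{1+Ty\sin^2(\uppi\omega)}+\Os(n^{-2}),
\]
where the second step uses that the integrand is $\Os(1)$-Lipschitz. For $c_1>c_2\ge0$ we have the standard integral
\[
\int_0^1\frac{\sin^2(2\uppi\omega)\,d\omega}{c_1-c_2\cos(2\uppi\omega)}=\frac1{c_1+\sqrt{c_1^2-c_2^2}} .
\]
Take $c_2=Ty/2$ and $c_1=1+c_2$, and let $q=\sqrt{1+Ty}$. The integral then equals $2/(1+q)^2$. Using $nh=\uppi T$, $Ty=q^2-1$ and $1/(1+q)=\kappa\beta(y)$, the main term of $v_n$ is
\[
\uppi h\,\frac{q^2-1}{(1+q)^2}=\uppi h-2\uppi h\kappa\beta(y)=-b(y).
\]
Finally, $v_n\ge0$ and $v_n=\Os(1/n)$, so $I=-\log(1+yv_n)/y=-v_n+O(yv_n^2)=b(y)+\Os(n^{-2})$.
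\end{proof}

\subsection{The Objective with a Bonus}

The rest of this section concerns the unlabeled MDP $\mathcal M$. For logits $\vt$, write $\pi=\pi_\vt$ and $d=d_\rho^\pi$, and let $d_s$ be the visitation distribution started from $s$. Define
\[
F(\vt)=\langle d,\,r-\alpha\log\pi\rangle+2\lambda\sum_x\sqrt{d(x)},\qquad f=r-\alpha\log\pi+\frac{\lambda}{\sqrt d}\ \ge0 .
\]
By \eqref{eq:pg} and the chain rule, the gradient $G=\nabla F$ is $G(x)=d(x)\Adv_f(x)$. In particular, $\sum_aG(s,a)=0$. Since $\lambda\sum_x\sqrt{d(x)}\le\lambda\sqrt N=\eps/(8H)$ and $\alpha\log A\le1$, we have
\begin{equation}\label{eq:F}
0\le F\le\tfrac94,\qquad V_f(\rho)\le HF(\vt)\le V^\pi(\rho)+\eps/4 .
\end{equation}

\begin{lemma}\label{lem:objective}
The following hold for all $\vt$.
\begin{enumerate}
\item[(a)] $\|G\|_\infty\le3H$, and $G$ is $36H^2S$-Lipschitz in the $\ell_\infty$ norm.
\item[(b)] If $\pi(a|s)\le p$, then $G(s,a)\ge0$.
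\item[(c)] If $d(s)\le p$, then $V_f(s)\ge V^\star(s)$.
\item[(d)] $\|G-G_\kappa\|_\infty\le\xi/2$, where $G_\kappa$ is defined in \eqref{eq:Gkappa}.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:visit} and \eqref{eq:F}, both $d(x)Q_f(x)$ and $d(x)V_f(s)$ lie in $[0,3H]$. Their difference is $G(x)$, which gives the first claim.

For the second claim, fix an initial distribution $\mu$ and a pair $x'$, and let $g$ be the indicator of $x'$. By \eqref{eq:pg} and Lemma~\ref{lem:visit},
\[
\|\nabla d_\mu^\pi(x')\|_1\le\sum_s2\,d^\pi_\mu(s)V_g(s)\le2HS\,d^\pi_\mu(x').
\]
Also $\|\nabla\log\pi(a|s)\|_1=2(1-\pi(a|s))\le-2\log\pi(a|s)$. So if $\vt$ moves by at most $c$ in every coordinate, then each visitation probability and each entry of $f$ changes by a factor of at most $e^{2HSc}$ in either direction. Now $V_f(s)=H\langle d_s,f\rangle$ and $Q_f=f+\gamma PV_f$ are sums of nonnegative terms. Hence $d(x)Q_f(x)$ and $d(x)V_f(s)$ change by factors of at most $e^{6HSc}$. Both are at most $3H$, so letting $c\to0$ shows that each is $18H^2S$-Lipschitz.

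(b) Lemma~\ref{lem:visit} gives $d(x')\ge d(s)d_s(x')$. Therefore
\[
V_f(s)\le2H+H\lambda\sum_{x'}\sqrt{\frac{d_s(x')}{d(s)}}\le2H+\frac{H\lambda\sqrt N}{\sqrt{d(s)}}\le\frac{3H}{\sqrt{d(s)}} .
\]
If $\pi(a|s)\le p$, then $Q_f(s,a)\ge f(s,a)\ge\lambda/\sqrt{p\,d(s)}=3H/\sqrt{d(s)}\ge V_f(s)$.

(c) If $d(s)\le p$, then $V_f(s)\ge\min_af(s,a)\ge\lambda/\sqrt p=3H\ge V^\star(s)$.

(d) For $y>0$ we have $y\beta(y)=\sqrt{\kappa^2+y}-\kappa\in[\sqrt y-\kappa,\sqrt y]$. So $g=\lambda(d^{-1/2}-\beta(d))$ is nonnegative and $\langle d,g\rangle\le\lambda N\kappa$. By Lemma~\ref{lem:visit}, $|G(x)-G_\kappa(x)|=|d(x)\Adv_g(x)|\le H\lambda N\kappa\le\xi/2$.
\end{proof}

\subsection{Convergence of Inexact Ascent}

\begin{definition}[Inexact Ascent Sequence]\label{def:inexact}
A sequence $\vt_0,\dots,\vt_\ell$ with $\ell\le L$ is an inexact ascent sequence if $\vt_0=0$ and, for all $k<\ell$, $\vt_{k+1}=\vt_k+\tau(G(\vt_k)+\chi_k)$ with $\|\chi_k\|_\infty\le\xi$.
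\end{definition}

\begin{lemma}[Bounded Logits]\label{lem:box}
Every term $\vt$ of an inexact ascent sequence satisfies $\|\vt\|_\infty\le R$ and $\min_{s,a}\pi_\vt(a|s)\ge e^{-R}/A$.
\end{lemma}

\begin{proof}
Fix a state $s$ and a nonempty proper subset $\mathcal U$ of the actions, and define
\[
\Gamma=\frac1{|\mathcal U|}\sum_{a\in\mathcal U}\vt(s,a)-\max_{a\notin\mathcal U}\vt(s,a).
\]
Initially $\Gamma=0$, and by Lemma~\ref{lem:objective}(a) one step increases it by at most $6H\tau+2\tau\xi$. Suppose that $\Gamma\ge\log(1/p)$. Then every action outside $\mathcal U$ has probability at most $p$, so its gradient coordinate is nonnegative by Lemma~\ref{lem:objective}(b). The gradient coordinates at $s$ sum to zero, so their average over $\mathcal U$ is nonpositive. In this case the step increases $\Gamma$ by at most $2\tau\xi$. At all times, therefore,
\[
\Gamma\le\log(1/p)+6H\tau+2L\tau\xi\le\log(e/p).
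\]

We conclude with the harmonic sum familiar from the block-stacking puzzle. Sort the logits at $s$ as $c_1\ge\dots\ge c_A$, and let $\bar c_k$ be the mean of the first $k$. The bound on $\Gamma$ says that $\bar c_k-c_{k+1}\le\log(e/p)$. Since $\bar c_k-\bar c_{k+1}=(\bar c_k-c_{k+1})/(k+1)$,
\[
c_1-c_A=\sum_{k=1}^{A-2}(\bar c_k-\bar c_{k+1})+(\bar c_{A-1}-c_A)\le\log(e/p)\sum_{k=1}^{A-1}\frac1k\le R-1 .
\]
The mean $\bar c_A$ is changed only by the errors $\chi_k$, so $|\bar c_A|\le L\tau\xi\le1$. Both claims follow.
\end{proof}

\begin{lemma}[Optimality of the Last Iterate]\label{lem:converge}
If $\vt_0,\dots,\vt_L$ is an inexact ascent sequence, then $V^{\pi_{\vt_L}}(\rho)\ge V^\star(\rho)-\eps$.
\end{lemma}

\begin{proof}
Each step has $\ell_\infty$ norm at most $4H\tau$. By Lemma~\ref{lem:objective}(a) and $\tau\le\xi$,
\begin{align}
F(\vt_{k+1})-F(\vt_k)&\ge\tau\|G(\vt_k)\|_2^2-3HN\tau\xi-18H^2SN(4H\tau)^2\notag\\
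&\ge\tau\|G(\vt_k)\|_2^2-300H^4N^2\tau\xi .\label{eq:ascent}
\end{align}
Over all $L$ steps, the subtracted terms total at most $600H^4N^2\Lambda\xi=\eps/(4H)$. Since $0\le F\le9/4$ and $L\tau\ge\Lambda$, some $k<L$ has $\|G(\vt_k)\|_2^2\le3/\Lambda=\zeta^2$.

Consider this iterate. By Lemma~\ref{lem:box}, every state with $d(s)>p$ satisfies
\[
\Adv_f(s,a)\le\frac{\zeta}{p\,e^{-R}/A}=\frac{\eps}{4H}\qquad\text{for all }a.
\]
Let $D=\max_s(V^\star(s)-V_f(s))$, and suppose that $D>0$. By Lemma~\ref{lem:objective}(c), the maximum is attained at a state with $d(s)>p$. At that state,
\begin{align*}
V^\star(s)&=\sum_a\pi^\star(a|s)\big[r-\alpha\log\pi^\star+\gamma PV^\star\big](s,a),\\
V_f(s)&\ge\sum_a\pi^\star(a|s)\,Q_f(s,a)-\frac\eps{4H}\ge\sum_a\pi^\star(a|s)\big[r-\alpha\log\pi+\gamma PV_f\big](s,a)-\frac{\eps}{4H}.
\end{align*}
Subtracting, and using that the KL divergence is nonnegative, gives $D\le\gamma D+\eps/(4H)$. So $D\le\eps/4$ in every case.

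By \eqref{eq:F}, $HF(\vt_k)\ge V^\star(\rho)-\eps/4$. Summing \eqref{eq:ascent} over the remaining steps gives $HF(\vt_L)\ge V^\star(\rho)-\eps/2$. Applying \eqref{eq:F} at $\vt_L$ yields $V^{\pi_{\vt_L}}(\rho)\ge V^\star(\rho)-3\eps/4$.
\end{proof}

\section{Supporting Lemmas}

\subsection{Visits through a Given State}

\begin{lemma}\label{lem:visit}
For every stationary policy $\pi$, initial distribution $\mu$, state $s$ and pair $x'$, we have $d^\pi_\mu(s)\,d^\pi_s(x')\le d^\pi_\mu(x')$. Consequently, for every reward $g\ge0$ and action $a$,
\[
\max\big\{d^\pi_\mu(s,a)Q^\pi_g(s,a),\;d^\pi_\mu(s,a)V^\pi_g(s)\big\}\le d^\pi_\mu(s)V^\pi_g(s)\le H\langle d^\pi_\mu,g\rangle .
\]
\end{lemma}

\begin{proof}
Let $t_s$ be the first time at which the trajectory visits $s$, with $\gamma^{t_s}=0$ if it never does. By the strong Markov property,
\[
d^\pi_\mu(s)=\E[\gamma^{t_s}]\,d^\pi_s(s)\le\E[\gamma^{t_s}],\qquad d^\pi_\mu(x')\ge\E[\gamma^{t_s}]\,d^\pi_s(x').
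\]
This proves the first claim. Multiplying it by $Hg(x')$ and summing over $x'$ gives the last inequality. The remaining inequality holds because $V^\pi_g(s)=\sum_a\pi(a|s)Q^\pi_g(s,a)$ is a sum of nonnegative terms.
\end{proof}

\subsection{Variance of the Gradient Estimate}

\begin{lemma}\label{lem:variance}
For every task $\omega$ and all $\theta$, the single-trajectory estimate in Definition~\ref{def:spg} is unbiased for the gradient of the regularized return. Its expected squared $\ell_2$ norm is at most $\sigma^2:=C_1H^4\log^2(Am)$, for an absolute constant $C_1$.
\end{lemma}

\begin{proof}
View the sample as an infinite trajectory cut at an independent time $J$ with $\mathbb P(J>t)=\gamma^t$. Let $f=r_\omega-\nu\alpha\log\pi_\theta$, and let $f_t$ be its value at step $t$. The expectation of the estimate is $\sum_t\gamma^t\,\E[\nabla\log\pi_\theta(a_t,i_t|s_t)\,Q_f(s_t,a_t,i_t)]$. Its coordinates are $H\,d_\rho^{\pi_\theta}\Adv_f$, which is the gradient by \eqref{eq:pg}.

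Since $\|\nabla\log\pi_\theta\|_2\le\sqrt2$, the squared norm of the estimate is at most $2J^3\sum_{t<J}f_t^2$. At any state and for any $v\ge0$, the sampled action has $-\log\pi_\theta>\log(Am)+v$ with probability at most $e^{-v}$. Together with $|r_\omega|\le2$ and $\nu\alpha\le2$, this gives $\E f_t^2=O(\log^2(Am))$. The claim follows from $\E J^4\le24H^4$.
\end{proof}

\end{document}
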